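\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{fact}{Fact}

\newcommand{\bribe}{\hat{\mathcal O}}
\newcommand{\seats}{\mathit{seats}}
\newcommand{\cov}{\mathit{cov}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Ein}{\operatorname{Ein}}
\newcommand{\E}{\mathbb E}

\title{Approximate Bribery for Coalitions in Parliamentary Elections:\\ The Value of a Safety Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Plurality with an electoral threshold given in the input, coalition-shift-bribery is NP-hard. We ask how many seats this hardness protects. Suppose that some bribe within the budget wins the coalition a fraction $\varphi$ of the seats, counting only coalition parties that clear the threshold by a factor $c>1$. Let $\zeta$ be the positive root of $\zeta=1-e^{-c\zeta}$. We prove that, unless P${}={}$NP, no polynomial-time briber can guarantee a seat fraction above $\zeta\varphi/(\zeta\varphi+1-\varphi)$, even with any constant multiple of the budget.

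We then give deterministic algorithms that spend a constant multiple of the budget. The first comes within $0.022$ of this bound in every election. The second attains it, up to an arbitrarily small error, when any two coalition parties compete for only a small fraction of a threshold's worth of voters. The third shows that the formula is exact on average for arbitrary preferences and prices. If the threshold is at least a large constant number of votes, is drawn uniformly from the range covered by the margin, and is revealed to the briber, then the best expected guarantee is the average of the formula. We also find the exact guarantee when the threshold is not revealed. For swap-bribery, in contrast, no margin for the coalition's parties yields any positive guarantee, unless P${}={}$NP.
\end{abstract}

\section{Introduction}
In many parliamentary systems, the votes of a party that misses an electoral threshold are discarded. A campaign for a coalition must therefore decide both which voters to win and which party should receive each of them. Barr, Aumann and Kraus~\cite{BAK} formalized this task as the \emph{Coalition-Bribery Problem} (CB). For Plurality, the ballot used in party-list elections, they found exactly two hard cases: coalition-shift-bribery and swap-bribery, both in the presence of a threshold.

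Their hard instances are fragile. In a successful bribe, each coalition party that enters parliament has exactly the minimum number of votes, and the briber fails if a single vote is lost. A real campaign would leave room for error, and would accept slightly fewer seats or a higher cost. The NP-hardness result does not say whether such a campaign faces any computational obstacle. We show that it does, and we measure the obstacle in seats.

\textbf{Safety Margins.}
Let $T$ be the number of votes needed to enter parliament. We assume that some bribe of cost at most $B$ wins a seat fraction $\varphi$ using only coalition parties with at least $cT$ votes. The algorithm does not know this bribe. It may spend a constant multiple of $B$, and its own parties need only reach the threshold. The answer is expressed by two functions:
\[
\zeta(c)=\text{the largest root of }\ \zeta=1-e^{-c\zeta},
\qquad
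\psi(\rho)=\frac{\rho\varphi}{\rho\varphi+1-\varphi}.
\]
The first is familiar as the relative size of the giant component in a random graph of average degree $c$. The second is the seat fraction that remains when the coalition keeps a fraction $\rho$ of its votes and the rest are wasted.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Setting & Achievable & Cost & NP-hard to beat (T\ref{thm:hard})\\
\midrule
Given threshold & $\psi(r(c))$ \ (T\ref{thm:general}) & $O(B)$ & $\psi(\zeta(c))$\\
Given threshold, sparse competition & $\psi(\zeta(c))$ \ (T\ref{thm:sparse}) & $(1+c\zeta(c))B$ & $\psi(\zeta(c))$\\
Random threshold, revealed, $T$ large & $\E\,\psi(\zeta(cT/\theta))$ \ (T\ref{thm:informed}) & $(1+c\zeta(c))B$ & $\E\,\psi(\zeta(cT/\theta))$\\
Random threshold, hidden & $\E\,\psi(1-\theta/(cT))$ \ (T\ref{thm:hidden}) & $O(B)$ & $\E\,\psi(1-\theta/(cT))$\\
\bottomrule
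\end{tabular}
\caption{Seat fractions for coalition-shift-bribery under Plurality, up to an arbitrarily small additive $\varepsilon$. Parentheses give theorem numbers. The random threshold $\theta$ is uniform on $[T,cT]$, and $r$ is defined in~\eqref{eq:r}. The constants in $O(B)$ depend on $c,\varphi,\varepsilon$. The last column holds for every constant multiple of the budget.}
\label{tab:results}
\end{table}

\textbf{Results.}
Table~\ref{tab:results} lists the results for coalition-shift-bribery. The bounds match in three of the four settings. In the remaining one, arbitrary elections with a given threshold, we do not obtain an exact answer. There the two bounds differ by less than $0.022$ for all $c$ and $\varphi$, and by much less for small margins. For example, let the margin be $20\%$. If $76.2\%$ of the seats can be bought safely, then a majority can be bought in polynomial time at cost $O(B)$. If only $76.1\%$ are promised, this task is NP-hard.

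The two hard cases of~\cite{BAK} turn out to be different. With swap-bribery, it is NP-hard to distinguish a safe $99\%$ from at most $1\%$, whatever the margin. Positive guarantees return if the opposition parties that fail the threshold also fail it by a margin (Section~\ref{sec:swap}).

\textbf{Proofs.}
The function $\zeta$ has a simple explanation. Suppose that $k$ parties can split a set of voters into groups of $cT$. A briber who cannot identify these parties, and backs $\lambda k$ plausible ones at random, reaches a fraction $\rho=1-e^{-\lambda}$ of the voters. The backed parties need $\lambda kT$ votes in total, so $\lambda\le c\rho$, which gives $\rho\le\zeta(c)$.

The algorithmic difficulty is that \emph{every} backed party must reach the threshold, and this calculation only concerns their average. Our main tool is an inequality for the process that repeatedly eliminates the weakest group of voters (Lemma~\ref{lem:elim}). It shows that the process does at least as well as the calculation predicts, on average over every upper range of thresholds. The hardness proofs are in the appendix.

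\section{Related Work}
\textbf{Parliamentary Elections.}
Put and Faliszewski~\cite{PF} study shift-bribery for a single party under a threshold, and Bredereck et al.~\cite{Tamper} study campaigns under apportionment methods. The coalition model is from~\cite{BAK}, and its Plurality case is developed further in~\cite{BHAK}. These two papers classify exact problems, and we know of no earlier approximation guarantee for their hard Plurality cases. Swap- and shift-bribery were introduced in~\cite{EFS}. For a single winner, shift-bribery has an approximation scheme under every scoring rule~\cite{FMS}.

\textbf{Lower Quotas.}
Assigning voters to parties that must be either empty or large is a matching problem with lower quotas. Arulselvan et al.~\cite{ACGMM} show that, for unit weights and $n$ applicants, the best approximation factor is roughly $\sqrt n$ when quotas are not relaxed. Relaxing lower bounds is a standard idea in metric facility location~\cite{KM}, but our prices have no metric structure. The maximin support problem~\cite{SFFB,CS} also asks that each selected candidate receive many voters. It fixes the number of candidates, whereas we fix the quota and count the voters who are served.

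\textbf{Covering Problems.}
Our main reduction starts from Feige's hardness theorem for maximum coverage~\cite{Feige}, in the form proved in~\cite{EFSch}. Using this theorem for many cover sizes at once, in order to show that a greedy algorithm is optimal, goes back to~\cite{FLT,CFJ}. The function $1-\beta+\beta\ln\beta$, and guarantees stated in terms of the slack of a good solution, appear in~\cite{FIMN}. Our hidden-threshold result follows that line of work. The greedy guarantee is $1-1/c$, about half of $\zeta(c)$ for small margins, so the other three settings need different algorithms.

\textbf{The Harmonic Potential.}
The potential we use is Rosenthal's~\cite{Ros}, known in voting as the PAV score. Local search on it is used in~\cite{LSPAV}, and deleting the candidate of least marginal score is Thiele's elimination method (see~\cite{Janson}). What is new here is the analysis of how many voters these procedures place above a quota.

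\section{Model}
An election has a set $C$ of parties, a set $V$ of $n$ voters, and a preference order for each voter. Each voter votes for her top party. The coalition is $A\subseteq C$, and the other parties form the \emph{opposition}. As in~\cite{BAK}, the threshold $t>0$ is part of the input. We write $T=\lceil tn\rceil$.

A bribe $\bribe$ replaces the preference orders, and leaving an order unchanged is free.
\begin{description}
\item[Coalition-shift-bribery:] Only parties of $A$ may overtake other parties (see~\cite{BHAK}). Each voter charges a monotone function of the number of inverted pairs. Prices are \emph{unit} if each inversion costs $1$.
\item[Swap-bribery:] Any change is allowed. Each voter has a nonnegative price for each pair of parties, and charges the sum over the inverted pairs.
\end{description}
Let $\pi_v(p)$ be the least cost of making $v$ vote for $p$. Whenever this is permitted, it is cheapest to move $p$ to the top and change nothing else.

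For a bribe and a real $\theta>0$, let $a_\theta$ be the total vote of the coalition parties that have at least $\theta$ votes. Let $o_\theta$ be the same quantity for the opposition. The coalition's seat fraction at threshold $\theta$ is
\[
\seats_\theta=\frac{a_\theta}{a_\theta+o_\theta},
\]
taken to be $0$ if $a_\theta=0$. The problem Plurality$_t$-CB asks whether some bribe of cost at most $B$ has $\seats_T\ge\varphi$.

\subsection{Problem Definition}
\begin{definition}[Safe instance]
An instance is \emph{$(c,\varphi)$-safe} if some bribe of cost at most $B$, called a \emph{safe bribe}, has $a_{cT}>0$ and $a_{cT}/(a_{cT}+o_T)\ge\varphi$.
\end{definition}
A safe bribe wins a fraction at least $\varphi$ at every threshold in $[T,cT]$. For $c=1$, the safe instances are the yes-instances of CB.

\begin{definition}[Sparse competition]
An instance is \emph{$\gamma$-sparse} if, for all distinct $p,p'\in A$, at most $\gamma T$ voters satisfy both $\pi_v(p)\le B$ and $\pi_v(p')\le B$.
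\end{definition}

\begin{definition}[Random threshold]
The threshold $\theta$ is uniform on $[T,cT]$, and the objective is $\E\,\seats_\theta$. The threshold is \emph{revealed} if the algorithm receives $\lceil\theta\rceil$ before choosing its bribe, and \emph{hidden} otherwise.
\end{definition}

\paragraph{Notations.}
The numbers $c>1$, $\varphi\in(0,1)$ and $\varepsilon>0$ are rational constants. The hardness results also allow $c=1$, where $\zeta(1)=0$. All algorithms are deterministic. We put $K=\lceil cT\rceil$ and
\begin{equation}\label{eq:r}
r(c)=\max\left\{\frac{6(c-1)}{c(c+2)},\ 1-\frac1{c^2}\right\}.
\end{equation}
On $[0,\infty)$ the function $\psi$ is increasing and concave, with Lipschitz constant $\psi'(0)=\varphi/(1-\varphi)$. A small additive loss in its argument is therefore a small additive loss in seats.

\section{Coalition-Shift-Bribery}\label{sec:shift}
\subsection{From Bribes to Blocks}
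We first deal with the opposition, and with safe bribes that rely on few parties.

\begin{lemma}\label{lem:dp}
Fix an integer $k_0$. Given integers $a,o\ge0$, one can find in polynomial time a cheapest bribe, if one exists, in which $o_T\le o$ and some set $P\subseteq A$ of at most $k_0$ parties has at least $K$ votes per party and $a$ votes in total.
\end{lemma}
\begin{proof}
Enumerate $P$. As in the dynamic program of~\cite{BAK}, process the voters grouped by their original top party. Each voter $v$ either stays, or moves to some $p\in A$ at price $\pi_v(p)$. An opposition party never gains votes, so its total is known once its group is finished. The state records the votes of each party of $P$, the contribution of the finished groups to $o_T$, and the number of voters who stayed in the current group. There are $O(n^{k_0+2})$ states per voter, and we keep the least cost of each.
\end{proof}

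A \emph{block} is a pair $b=(p,S)$, where $p\in A$ and $S$ is a set of exactly $K$ voters, each with $\pi_v(p)\le B$. Its cost is $\sum_{v\in S}\pi_v(p)$. We write $v\in b$ for $v\in S$.

\begin{lemma}\label{lem:lp}
Fix $k_0\ge1$. For a $(c,\varphi)$-safe instance, one can find in polynomial time one of the following.
\begin{enumerate}
\item[(i)] A bribe of cost at most $B$ with $\seats_\theta\ge\varphi$ for all $\theta\in[T,cT]$.
\item[(ii)] Integers $a,o$ with $a/(a+o)\ge\varphi$ and $k:=a/K>k_0$, a bribe $\bribe^0$ of cost at most $B$ with $o_T\le o$, and weights $x_b>0$ on polynomially many blocks such that
\begin{equation}\label{eq:pack}
\sum_b x_b=k,\qquad \sum_{b\ni v}x_b\le1\quad(v\in V),\qquad \sum_b x_b\cost(b)\le B.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Try all pairs with $K\le a\le n$, $0\le o\le n$ and $a/(a+o)\ge\varphi$. If $a\le k_0K$, apply Lemma~\ref{lem:dp}. An answer of cost at most $B$ gives (i).

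If $a>k_0K$, apply Lemma~\ref{lem:dp} to $(0,o)$ to look for $\bribe^0$. Also solve the following linear system, with variables $y_p\ge 0$ for $p\in A$ and $x_{vp}$ for the pairs with $\pi_v(p)\le B$:
\[
0\le x_{vp}\le y_p,\quad \sum_v x_{vp}=Ky_p,\quad \sum_p x_{vp}\le1,\quad \sum_p y_p=k,\quad \sum_{v,p}\pi_v(p)x_{vp}\le B.
\]
If $y_p>0$, the vector $(x_{vp}/y_p)_v$ has entries in $[0,1]$ and sum $K$. It can therefore be written, in polynomial time, as a convex combination of at most $n+1$ indicator vectors of $K$-sets. Multiplying the coefficients by $y_p$ gives weights satisfying~\eqref{eq:pack}.

The pair $(a_{cT},o_T)$ of a safe bribe passes the relevant test. Indeed, at most $a/K$ coalition parties have $K$ or more votes in that bribe. For each such party $p$, with $s_p$ votes, set $y_p=s_p/K\ge1$ and set $x_{vp}=1$ for its voters. With all other variables zero, this solves the system.
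\end{proof}

Outcome (i) meets every guarantee stated in this section, so from now on we assume outcome (ii).

An \emph{assignment} sends some voters to coalition parties. It defines a bribe: each assigned voter moves her assigned party to the top of her original order, and the other voters follow $\bribe^0$. The cost is at most $B$ plus the prices of the assigned pairs. No opposition party has more votes than in $\bribe^0$, so $o_\theta\le o$ for all $\theta\ge T$. Hence, if at least $\rho a$ voters are assigned to parties that receive at least $\theta\ge T$ voters each, then
\begin{equation}\label{eq:seats}
\seats_\theta\ge\psi(\rho).
\end{equation}

A \emph{family} $F$ is a multiset of blocks. Let $j_v$ be the number of its blocks that contain $v$, and let $\cov(F)$ be the number of voters with $j_v>0$. Define
\[
\text{the \emph{share} of }b\in F\text{ as }\sum_{v\in b}\frac1{j_v},
\qquad
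\mathcal H(F)=\sum_v\Big(1+\frac12+\dots+\frac1{j_v}\Big).
\]
The shares sum to $\cov(F)$. Deleting a block decreases $\mathcal H$ by exactly its share, and decreases no other share.

\begin{lemma}\label{lem:flow}
Let $y\ge T$ be an integer. Suppose that every voter covered by $F$ can be split fractionally among the parties of the blocks containing her, so that each party occurring in $F$ receives at least $y$. This holds, in particular, if all shares are at least $y$. Then one can find in polynomial time a bribe of cost at most $B+\cost(F)$ with $\seats_\theta\ge\psi(\cov(F)/a)$ for all $\theta\in[T,y]$.
\end{lemma}
\begin{proof}
The splitting is a feasible flow with unit supplies at the voters and integer lower bounds at the parties. Compute an integral feasible flow. It is an assignment of all covered voters, and it uses only pairs paid for in $\cost(F)$. Now apply~\eqref{eq:seats}.
\end{proof}

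To control costs, lay out the blocks on $[0,k]$ in order of nondecreasing cost, giving $b$ an interval of length $x_b$. We use this layout in two ways.

First, for $\eta\in(0,1)$, let $x'$ be the weights restricted to $[0,(1-\eta)k]$, and call the blocks with $x'_b>0$ \emph{$\eta$-cheap}. Such a block costs at most $B/(\eta k)$, since blocks of total weight at least $\eta k$ cost at least as much.

Second, we sample from the layout, using linear grouping~\cite{FL}.

\begin{lemma}\label{lem:sample}
For a rational $\lambda>0$ and an integer $L\ge1$, one can construct distributions for $N$ independent random blocks $b_1,\dots,b_N$, where $\lambda k-2L\le N\le\lambda k$, such that their total cost is always at most $\lambda B$, and for every voter $v$,
\[
\Pr[v\in b_i]\le\lambda/L\quad\text{for all }i,\qquad \mu_v:=\sum_i\Pr[v\in b_i]\le\lambda .
\]
Moreover, $\sum_v\mu_v=NK$.
\end{lemma}
\begin{proof}
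Starting at $0$, mark $\lfloor\lambda k/L\rfloor$ consecutive intervals of length $L/\lambda$. From each of them except the last, draw $L$ independent uniform points, and take the blocks at these points. (If there are fewer than two intervals, $N=0$.) The bounds on $N$ are immediate. The blocks containing $v$ have total length at most $1$, which gives both probability bounds. The $L$ blocks drawn from an interval cost at most $L$ times the average cost over the next interval, that is, $\lambda$ times the integral of the cost over that interval. Summing gives at most $\lambda B$. The last identity holds because each block has $K$ voters.
\end{proof}

\subsection{Random Threshold}
Given a family $F$, repeatedly delete a block of least share, recomputing the shares after each deletion. Let $F(y)$ be the first family in this sequence, starting with $F$ itself, whose shares are all at least $y$. It is empty for $y>K$.

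\begin{lemma}\label{lem:elim}
For every family $F$ and every $y>0$,
\[
\int_y^\infty\frac{\cov(F(\theta))}{\theta}\,d\theta\ \ge\ \mathcal H(F)-y|F|.
\]
\end{lemma}
\begin{proof}
For $b\in F$, let $\tau_b$ be the largest value taken by the least share up to and including the step that deletes $b$. Then $b\in F(\theta)$ if and only if $\theta\le\tau_b$. The share of $b$ at its deletion is at most $\tau_b$, and these deletion shares sum to $\mathcal H(F)$. Thus
\[
\mathcal H(F)-y|F|\le\sum_{b\in F}(\tau_b-y)^+=\int_y^\infty|F(\theta)|\,d\theta .
\]
Finally, $\theta|F(\theta)|\le\cov(F(\theta))$, because the shares in $F(\theta)$ are at least $\theta$ and sum to its coverage.
\end{proof}

Let $\Ein(\lambda)=\int_0^\lambda(1-e^{-u})\,du/u$. This function is concave, vanishes at $0$, and has slope in $(0,1]$.

\begin{lemma}\label{lem:start}
For a rational constant $\lambda\ge0$, one can find in polynomial time a family $F_\lambda$ of cost at most $\lambda B$ such that, for all $\beta\in(0,1]$,
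\[
\mathcal H(F_\lambda)-\beta K|F_\lambda|\ \ge\ a\big(\Ein(\lambda)-\beta\lambda\big)-2K .
\]
\end{lemma}
\begin{proof}
For $\lambda=0$ take the empty family. Otherwise sample by Lemma~\ref{lem:sample} with $L=1$. The $j$th harmonic number equals $\int_0^1(1-(1-u)^j)\,du/u$, and
\[
\E(1-u)^{j_v}=\prod_i\big(1-u\Pr[v\in b_i]\big)\le e^{-u\mu_v}.
\]
Together with concavity, this gives
\[
\E\,\mathcal H\ge\sum_v\Ein(\mu_v)\ge\sum_v\mu_v\frac{\Ein(\lambda)}{\lambda}=NK\frac{\Ein(\lambda)}\lambda .
\]
After any of the blocks are fixed, the distribution of each $j_v$ can be computed by dynamic programming. The method of conditional expectations therefore finds an outcome $F_\lambda$ whose potential is at least the expectation. For this outcome the left side of the claim is at least $NK(\Ein(\lambda)/\lambda-\beta)$. The factor in parentheses has absolute value at most $1$, and $|N-\lambda k|\le2$. The claim follows since $kK=a$.
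\end{proof}

The next lemma is a standard majorization argument. It turns bounds on integrals of votes into bounds on expected seats.

\begin{lemma}\label{lem:compare}
Let $f,g:[1/c,1]\to[0,\infty)$ be nonincreasing, let $d\in\{1,2\}$, and let $\xi\ge0$. Suppose that $\int_\beta^1(f(u)-g(u))u^{-d}\,du\le\xi$ for all $\beta\in[1/c,1]$. Then, for $u$ uniform on $[1/c,1]$,
\[
\E\,\psi(f(u))\le\E\,\psi(g(u))+\frac{c}{c-1}\,\psi'(0)\,\xi .
\]
\end{lemma}
\begin{proof}
Let $w(u)=u^d\psi'(g(u))$. By concavity, $\psi(f)-\psi(g)\le w\cdot(f-g)u^{-d}$. The function $w$ is nondecreasing, with values in $[0,\psi'(0)]$. Write $w(u)=\int_0^{\psi'(0)}\mathbf 1[w(u)>s]\,ds$. Each nonempty set $\{u:w(u)>s\}$ is an interval ending at $1$, so $\int_{1/c}^1 w\cdot(f-g)u^{-d}\,du\le\psi'(0)\xi$. Divide by $1-1/c$.
\end{proof}

\paragraph{The algorithm.}
Fix a small rational $\eta>0$.
\begin{enumerate}
\item For every integer multiple $\lambda$ of $\eta$ in $[0,c\zeta(c)]$, compute $F_\lambda$.
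\item Given $\lceil\theta\rceil$, compute each $F_\lambda(\lceil\theta\rceil)$ by elimination, and keep one of largest coverage.
\item Turn it into a bribe by Lemma~\ref{lem:flow}.
\end{enumerate}

\begin{theorem}\label{thm:informed}
For all $c,\varphi,\varepsilon$ there are a constant $T_0$ and a polynomial-time algorithm with the following guarantee. On every $(c,\varphi)$-safe coalition-shift instance with $T\ge T_0$ and a revealed random threshold, it spends at most $(1+c\zeta(c))B$ and achieves
\[
\E\,\seats_\theta\ \ge\ \E\,\psi\big(\zeta(cT/\theta)\big)-\varepsilon .
\]
\end{theorem}
\begin{proof}
The cost bound follows from Lemmas~\ref{lem:flow} and~\ref{lem:start}.

For $\beta\in(0,1]$, put $\Lambda(\beta)=\zeta(1/\beta)/\beta$. By the equation defining $\zeta$, the function $\Lambda$ is the inverse of the decreasing function $\lambda\mapsto(1-e^{-\lambda})/\lambda$. Computing in two ways the area that lies below this curve and above height $\beta$, we get
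\begin{equation}\label{eq:W}
W(\beta):=\int_\beta^1\frac{\zeta(1/u)}u\,du=\Ein(\Lambda(\beta))-\beta\Lambda(\beta).
\end{equation}
Set $W(\beta)=0$ for $\beta>1$. For $\beta\in[1/c,1]$ we have $\Lambda(\beta)\le c\zeta(c)\le c$. So $W$ is nonincreasing and $c$-Lipschitz on $[1/c,\infty)$.

Let $G(y)=\max_\lambda\cov(F_\lambda(y))/a$. This function is nonincreasing and vanishes for $y>K$. For $\beta\in[1/c,1]$, one of the values $\lambda$ in the algorithm is within $\eta$ of $\Lambda(\beta)$, and $\Ein(\lambda)-\beta\lambda$ is $1$-Lipschitz in $\lambda$. Lemmas~\ref{lem:elim} and~\ref{lem:start} and equation~\eqref{eq:W} now give
\begin{equation}\label{eq:tail}
\int_y^\infty\frac{G(\theta)}\theta\,d\theta\ \ge\ W(y/K)-\eta-\frac2k\qquad\text{for all }y\ge K/c.
\end{equation}
(For $y>K$ this is trivial.)

At threshold $\theta$, the algorithm obtains $\seats_\theta\ge\psi(G(\lceil\theta\rceil))\ge\psi(G(\theta+1))$. Put $g(u)=G(ucT+1)$. Since $cT\le K<cT+1$, for $\beta\in[1/c,1]$ we have
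\[
\frac1c\le\frac{\beta cT+1}{K}\le\beta+\frac1{cT}.
\]
Substituting $\theta=ucT+1$, and using~\eqref{eq:tail} and the fact that $G$ vanishes beyond $cT+1$, we obtain
\[
\int_\beta^1\frac{g(u)}u\,du\ \ge\ \int_{\beta cT+1}^\infty\frac{G(\theta)}\theta\,d\theta\ \ge\ W(\beta)-\xi,
\qquad \xi=\eta+\frac2{k_0}+\frac1{T_0}.
\]
Apply Lemma~\ref{lem:compare} with $f(u)=\zeta(1/u)$ and $d=1$. The loss is at most $\varepsilon$ when $\eta$ is small and $k_0,T_0$ are large.
\end{proof}

When the threshold is hidden, the greedy algorithm suffices.

\begin{theorem}\label{thm:hidden}
For all $c,\varphi,\varepsilon$, one can find in polynomial time, for every $(c,\varphi)$-safe coalition-shift instance, a single bribe of cost $O(B)$ with $\seats_\theta\ge\psi(1-\theta/(cT))-\varepsilon$ for all $\theta\in[T,cT]$.
\end{theorem}
\begin{proof}
Repeatedly take an $\eta$-cheap block with the most unassigned voters, and assign these voters to its party. Stop when at least $a$ voters are assigned, or when no cheap block has $T$ unassigned voters. At most $a/T+1\le(c+2)k$ blocks are taken, at total cost at most $(c+2)B/\eta$.

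Fix $\theta$. The steps that assign at least $\theta$ voters form an initial segment. Let $Q$ be the set of voters they assign. Either $|Q|\ge a$, or every cheap block has more than $K-\theta$ voters in $Q$. In the second case,
\[
|Q|\ge\sum_b x'_b\,|b\cap Q|\ge(1-\eta)k(K-\theta)\ge(1-\eta)\Big(1-\frac\theta{cT}\Big)a .
\]
Apply~\eqref{eq:seats} and take $\eta$ small.
\end{proof}

\subsection{Given Threshold}
If competition is sparse, almost every sampled block gets close to its expected number of voters, and no averaging over thresholds is needed.

\begin{theorem}\label{thm:sparse}
For all $c,\varphi,\varepsilon$ there is $\gamma>0$ such that, for every $\gamma$-sparse $(c,\varphi)$-safe coalition-shift instance, one can find in polynomial time a bribe of cost at most $(1+c\zeta(c))B$ with $\seats_T\ge\psi(\zeta(c))-\varepsilon$.
\end{theorem}
\begin{proof}
We use two classical inequalities. A sum of independent Bernoulli variables with means $q_l$ is within total variation distance $\sum_l q_l^2$ of a Poisson variable of the same mean~\cite{LeCam}. If $Y$ is a function of independent variables, and $Y^{(l)}$ is a function of all of them except the $l$th, then $\operatorname{Var}Y\le\sum_l\E(Y-Y^{(l)})^2$ (the Efron--Stein inequality,~\cite[Theorem~3.1]{BLM}).

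Fix a small $\eta>0$ and a rational $\lambda\in(0,c\zeta(c))$ with $1-e^{-\lambda}\ge\zeta(c)-\eta$. Since $\lambda<c\zeta(c)$, there is a rational $\sigma>0$ with $(1-e^{-\lambda})/\lambda\ge1/c+2\sigma$. Sample $b_1,\dots,b_N$ by Lemma~\ref{lem:sample} with $L=\lceil\lambda^2/\sigma\rceil$. Let $j_{iv}$ count the sampled blocks that contain $v$ and belong to a different party than $b_i$. Put
\[
Y_i=\sum_{v\in b_i}\frac1{1+j_{iv}},\qquad M_i=\E[Y_i\mid b_i].
\]

\textbf{Mean and variance.}
Condition on $b_i$. Then $j_{iv}$ is a sum of independent Bernoulli variables, of total mean $\mu\le\lambda$ and each of mean at most $\lambda/L$. It is therefore within distance $\sigma$ of a Poisson variable $J$ of mean $\mu$. We have $\E\,1/(1+J)=\int_0^1e^{-\mu u}du\ge(1-e^{-\lambda})/\lambda$. Hence
\[
M_i\ge(1/c+\sigma)K\ge T+\sigma K.
\]
Deleting $b_l$, for $l\ne i$, does not change $Y_i$ if the two blocks have the same party. Otherwise it changes $Y_i$ by at most $|b_i\cap b_l|\le\gamma T$. Thus
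\[
\operatorname{Var}(Y_i\mid b_i)\le\gamma T\sum_{l\ne i}\E\big[\,|b_i\cap b_l|\ \big|\ b_i\big]\le\gamma\lambda K^2 .
\]

\textbf{The family.}
Let $F$ consist of the blocks with $Y_i\ge T$. Split each covered voter equally among the distinct parties of the blocks of $F$ that contain her. The party of $b_i\in F$ receives at least $Y_i$, so Lemma~\ref{lem:flow} applies with $y=T$. A discarded block has $|Y_i-M_i|\ge\sigma K$ and uncovers at most $K$ voters. So $\cov(F)\ge Z$, where
\[
Z=\cov(\{b_1,\dots,b_N\})-\frac1{\sigma^2K}\sum_i(Y_i-M_i)^2 .
\]
The sample covers $v$ with probability at least $1-e^{-\mu_v}\ge\mu_v(1-e^{-\lambda})/\lambda$. Using $\lambda k-2L\le N\le\lambda k$, we get
\[
\frac{\E Z}a\ \ge\ 1-e^{-\lambda}-\frac{2L}{k_0}-\frac{\gamma\lambda^2}{\sigma^2}\ \ge\ \zeta(c)-3\eta
\]
when $k_0$ is large and $\gamma$ is small.

Finally, the conditional expectations of $Z$ can be computed in polynomial time. For each $i$ and each possible value of $b_i$, they require only the joint distributions of the pairs $(j_{iv},j_{iv'})$, which dynamic programming provides. Fixing the blocks one at a time gives an outcome with $Z\ge\E Z$.
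\end{proof}

For arbitrary elections we allow blocks to be added as well as eliminated.

\begin{theorem}\label{thm:general}
For all $c,\varphi,\varepsilon$, one can find in polynomial time, for every $(c,\varphi)$-safe coalition-shift instance, a bribe of cost $O(B)$ with $\seats_T\ge\psi(r(c))-\varepsilon$.
\end{theorem}
\begin{proof}
Fix a small rational $\eta\in(0,1-1/c)$. Start with $F$ empty, and apply the following moves while either is possible.
\begin{itemize}
\item Delete a block whose share is less than $K/c$.
\item Add a copy of an $\eta$-cheap block whose share, once added, is at least $(1/c+\eta)K$.
\end{itemize}
The quantity $\mathcal H(F)-K|F|/c=\sum_v\sum_{i\le j_v}(1/i-1/c)$ starts at $0$ and never exceeds $nc$. Deletions increase it, and each addition increases it by at least $\eta K$. So there are $O(n)$ moves.

At the end, all shares are at least $K/c\ge T$. Summing them gives
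\begin{equation}\label{eq:mean}
\sum_vj_v=K|F|\le c\cdot\cov(F).
\end{equation}
No cheap block $b$ can be added, so $\sum_{v\in b}j_v/(j_v+1)\ge(1-1/c-\eta)K$. Multiply by $x'_b$, sum over $b$, and use $\sum_{b\ni v}x'_b\le1$:
\begin{equation}\label{eq:blocked}
(1-\eta)\Big(1-\frac1c-\eta\Big)a\ \le\sum_{v:\,j_v\ge1}\frac{j_v}{j_v+1}.
\end{equation}
By~\eqref{eq:mean} and Jensen's inequality, the right side is at most $\cov(F)\cdot c/(c+1)$. Also, $j/(j+1)\le(j+2)/6$ for every integer $j\ge1$, since this is equivalent to $(j-1)(j-2)\ge0$. So the right side is also at most $\cov(F)(c+2)/6$. These two bounds and~\eqref{eq:blocked} give $\cov(F)\ge(r(c)-O(\eta))a$.

If $|F|>\lceil ck\rceil$, keep any $\lceil ck\rceil$ blocks. Their shares are still at least $K/c$, so they cover at least $a$ voters. In either case the family costs at most $(c+1)B/\eta$. Apply Lemma~\ref{lem:flow}.
\end{proof}

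\subsection{Hardness}
One reduction, given in Appendix~\ref{app:hard}, supplies the whole last column of Table~\ref{tab:results}.

\begin{theorem}\label{thm:hard}
Fix $c\ge1$, $\varphi\in(0,1)$, $\varepsilon,\gamma>0$ and $\Gamma,T_0\ge1$. For $\gamma$-sparse coalition-shift instances with unit prices and $T\ge T_0$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] The instance is $(c,\varphi)$-safe.
\item[No:] Every bribe of cost at most $\Gamma B$ has $\seats_\theta\le\psi(\zeta(cT/\theta))+\varepsilon$ for all $\theta\in[T,cT]$. If $c>1$, every such bribe also has $\E\,\seats_\theta\le\E\,\psi(1-\theta/(cT))+\varepsilon$.
\end{description}
\end{theorem}

\begin{corollary}\label{cor:opt}
Unless P${}={}$NP, no polynomial-time algorithm that spends $O(B)$ exceeds an entry in the last column of Table~\ref{tab:results} by a positive constant. Thus the seat guarantees of Theorems~\ref{thm:informed}, \ref{thm:hidden} and~\ref{thm:sparse} are optimal. For Theorem~\ref{thm:general}, we have $\psi(\zeta(c))-\psi(r(c))<0.022$ for all $c$ and $\varphi$.
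\end{corollary}
\begin{proof}
Evaluating the output of a better algorithm would distinguish the two cases of Theorem~\ref{thm:hard}. For a revealed threshold, we run the algorithm on each of the polynomially many values of $\lceil\theta\rceil$ and compute the expectation.

For the last claim, write $\zeta=\zeta(c)$ and $\lambda=c\zeta$. Then $1-\zeta=e^{-\lambda}$ and $e^\lambda\zeta^2=2\sum_{i\ge1}\lambda^{2i}/(2i)!$. Therefore
\[
e^\lambda\Big(\frac1{c^2}-(1-\zeta)\Big)=\frac{e^\lambda\zeta^2}{\lambda^2}-1=2\sum_{i\ge1}\frac{\lambda^{2i}}{(2i+2)!}\le\frac{e^\lambda\zeta^2}{12}.
\]
So $r(c)\ge1-1/c^2\ge\zeta-\zeta^2/12\ge\frac{11}{12}\zeta$. The derivative of $\psi(\rho)$ with respect to $\ln\rho$ is $\psi(1-\psi)\le\frac14$. The gap is thus at most $\frac14\ln\frac{12}{11}<0.022$.
\end{proof}

\begin{corollary}\label{cor:majority}
Consider the task of finding a bribe of cost $O(B)$ that wins a majority of the seats in a $(c,\varphi)$-safe coalition-shift instance. It is solvable in polynomial time if $\varphi>1/(1+r(c))$, and NP-hard if $\varphi<1/(1+\zeta(c))$.
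\end{corollary}
\begin{proof}
The sign of $\psi(\rho)-1/2$ is that of $\varphi-1/(1+\rho)$. Apply Theorems~\ref{thm:general} and~\ref{thm:hard}.
\end{proof}

Table~\ref{tab:numbers} gives some values. As $\delta\to0$, both $r(1+\delta)$ and $\zeta(1+\delta)$ equal $2\delta-\frac83\delta^2+O(\delta^3)$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$c$ & $r(c)$ & $\zeta(c)$ & $1/(1+r(c))$ & $1/(1+\zeta(c))$\\
\midrule
1.1 & 0.1760 & 0.1761 & 0.8504 & 0.8502\\
1.2 & 0.3125 & 0.3137 & 0.7619 & 0.7612\\
1.5 & 0.5714 & 0.5828 & 0.6364 & 0.6318\\
2 & 0.7500 & 0.7968 & 0.5714 & 0.5565\\
3 & 0.8889 & 0.9405 & 0.5294 & 0.5153\\
\bottomrule
\end{tabular}
\caption{The bounds of Corollary~\ref{cor:majority}, rounded to four decimal places.}
\label{tab:numbers}
\end{table}

\section{Swap-Bribery}\label{sec:swap}
Swap-bribery can move votes between opposition parties. This creates a second source of hardness, which a margin for the coalition does not remove. The proof is in Appendix~\ref{app:swap}.

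\begin{theorem}\label{thm:swaphard}
Fix $c,\Gamma\ge1$ and $\varepsilon\in(0,1/2)$. For swap-bribery, it is NP-hard to distinguish $(c,1-\varepsilon)$-safe instances from instances in which every bribe of cost at most $\Gamma B$ has $\seats_T\le\varepsilon$. This holds even when $|A|=1$.
\end{theorem}

In these instances, many opposition parties are one vote short of the threshold. Excluding such near misses restores positive guarantees.

\begin{theorem}\label{thm:swapalg}
Fix a rational $\kappa\in[0,1)$. Consider swap instances that have a safe bribe in which every opposition party has either at least $T$ or at most $\kappa T$ votes. For these instances, Theorems~\ref{thm:informed}--\ref{thm:general} hold with $\psi(\rho)$ replaced by $\psi((1-\kappa)\rho)$. For $\kappa=0$, the hardness bounds of Table~\ref{tab:results} hold as well.
\end{theorem}
\begin{proof}
Only Lemma~\ref{lem:dp} used the restriction to shifts. Replace its dynamic program, for each $P$, by a minimum-cost flow. Each voter $v$ sends one unit to some party $p$, at cost $\pi_v(p)$. Each party of $P$ sends at least $K$ units to a common node, which sends exactly $a$ units to the sink. The other coalition parties send any amount to the sink. Each opposition party may send $\lfloor\kappa T\rfloor$ units directly to the sink, and sends the rest to an overflow node. The overflow node may send $o$ units to the sink.

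The safe bribe gives a feasible flow in both uses of this routine in Lemma~\ref{lem:lp}. In any feasible flow, an opposition party with $s\ge T$ votes sends at least $(1-\kappa)s$ units to the overflow node. Hence $o_T\le o/(1-\kappa)$. Outcome (i) of Lemma~\ref{lem:lp} now gives a seat fraction of at least $\psi(1-\kappa)$, and~\eqref{eq:seats} holds with $\psi((1-\kappa)\rho)$. This function of $\rho$ is again increasing, concave and Lipschitz, so the remaining proofs are unchanged.

For the hardness bounds, convert the instances of Theorem~\ref{thm:hard} as in~\cite{BAK}. A swap costs $1$ if it raises a coalition party, and $\Gamma B+1$ otherwise. In the safe bribe of Appendix~\ref{app:hard}, the opposition parties below the threshold have no votes.
\end{proof}

\section{Conclusions and Future Work}
The hardness of coalition bribery under Plurality survives a safety margin and a larger budget, and its effect on seats can be quantified. For coalition-shift-bribery, the equation $\zeta=1-e^{-c\zeta}$ gives the exact guarantee under sparse competition and under a revealed random threshold. In arbitrary elections with a given threshold, it gives the guarantee to within $0.022$.

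The main question left open is whether $r(c)$ can be replaced by $\zeta(c)$ in Theorem~\ref{thm:general}. We also do not know the best guarantee when the budget may not be exceeded at all. Our hardness results apply to the preferred-party variant CBP of~\cite{BAK}, which contains CB, but our algorithms do not control the share of a preferred party. That variant and the Borda rule remain to be studied.

\appendix
\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We use the following form of Feige's theorem.

\begin{fact}[{\cite[Proposition~3.2]{EFSch}}]
Fix $M>1$ and $0<\eta<1/e$. Given an integer $k'$ and subsets $D_1,\dots,D_m$ of a set $U'$, each of size $|U'|/k'$, it is NP-hard to distinguish the following cases. \emph{Yes:} some $k'$ of the sets cover $U'$. \emph{No:} any $\ell\le Mk'$ of the sets cover at most $(1-e^{-\ell/k'}+\eta)|U'|$ elements.
\end{fact}

Take $M=\ln(1/\eta)$. The No bound then holds for every $\ell$, since it is trivial for $\ell>Mk'$. Below, $\eta$ is a small constant and $q$ is a large constant prime. Both depend only on the constants of the theorem.

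\textbf{Making intersections small.}
Let $d\ge2$ be least with $q^{d-1}\ge m$. Choose distinct vectors $w_1,\dots,w_m\in\mathbb F_q^d$ whose first coordinate is $1$. Any two of them are linearly independent. Define
\[
U=U'\times\mathbb F_q^d,\qquad D_{i,s}=D_i\times\{\omega:\langle w_i,\omega\rangle=s\}\quad(1\le i\le m,\ s\in\mathbb F_q).
\]
This system has polynomial size. Put $k_1=qk'$. Every new set has size $K_1=|U|/k_1\ge q$, and any two of them share at most $K_1/q$ elements.

In the Yes case the $k'$ covering sets are disjoint, so $k_1$ new sets partition $U$. In the No case, take any $\ell$ new sets, and let $\ell_\omega$ be the number of them whose hyperplane contains $\omega$. The average of $\ell_\omega$ is $\ell/q$. Apply the No bound to each slice $U'\times\{\omega\}$ and use concavity. We find that
\begin{equation}\label{eq:no}
\text{any $\ell$ new sets cover at most }(1-e^{-\ell/k_1}+\eta)|U|\text{ elements.}
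\end{equation}

\textbf{The election.}
The coalition $A$ has one party for each new set. Let $B=|U||A|$. The opposition consists of a party $z$ and $\lceil\Gamma B\rceil$ dummy parties. Each $v\in U$ is a voter with the order
\[
z\ \succ\ \text{parties whose sets contain }v\ \succ\ \text{dummies}\ \succ\ \text{the rest of }A .
\]
There are also $n_0=\lfloor|U|(1-\varphi)/\varphi\rfloor$ loyal voters, with the order $z\succ\text{dummies}\succ A$. Prices are unit. Set $T=\lfloor K_1/c\rfloor$ and $t=T/n$.

Moving a party from below the dummies to the top costs more than $\Gamma B$. So, within this cost, the loyal voters stay with $z$, and a coalition party gets votes only from its own set. For large $q$ we have $T\ge T_0$, $n_0\ge K_1\ge cT$ and $K_1/q\le\gamma T$. The last inequality makes the instance $\gamma$-sparse.

\textbf{The Yes case.}
Move each $v\in U$ to the party of her set in the partition. This costs at most $|A|$ per voter, hence at most $B$ in total. Then $a_{cT}=|U|$ and $o_T=n_0$, so the instance is $(c,\varphi)$-safe.

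\textbf{The No case: a single threshold.}
Fix a bribe of cost at most $\Gamma B$. For $u\in[1/c,1]$, let $\theta=ucT$ and $\rho(u)=a_\theta/|U|\le1$. We have $o_\theta\ge n_0$ and $|U|(1-\varphi)/\varphi\le n_0+1$. Therefore
\begin{equation}\label{eq:noseats}
\seats_\theta\le\psi\big(\rho(u)+1/n_0\big).
\end{equation}
Suppose that $\ell$ coalition parties reach $\theta$. Then $\ell\theta\le\rho k_1K_1$. Since $K_1\le cT+c$, this gives $\ell/k_1\le\rho/u+c/T$. By~\eqref{eq:no},
\[
f(\rho):=\rho-1+e^{-\rho/u}\le\eta+c/T .
\]
The convex function $f$ vanishes at its largest root $\zeta(1/u)$ and has nonnegative derivative there. Also, $f''\ge e^{-c}$ on $[0,1]$. It follows that
\[
\rho(u)\le\zeta(1/u)+\sqrt{2e^c(\eta+c/T)} .
\]
With~\eqref{eq:noseats}, this proves the first claim when $\eta$ is small and $q$ is large.

\textbf{The No case: one bribe for all thresholds.}
Let $c>1$, and let $s_p$ be the vote of $p\in A$. Put $h(\beta)=1-\beta+\beta\ln\beta$, which equals $\max_{\lambda\ge0}(1-e^{-\lambda}-\beta\lambda)$ for $\beta\in(0,1]$. For $0<y\le K_1$, apply~\eqref{eq:no} to the parties with $s_p>y$:
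\[
y\int_y^\infty\frac{a_\theta}{\theta^2}\,d\theta=\sum_{p\in A}(s_p-y)^+\le\big(h(y/K_1)+\eta\big)|U| .
\]
The equality holds party by party. Now take $y=\beta cT$ with $\beta\in[1/c,1]$. Since $h(\beta)/\beta=\int_\beta^1(1-u)u^{-2}\,du$, we get
\[
\int_\beta^1\frac{\rho(u)-(1-u)}{u^2}\,du\le\frac{h(\beta cT/K_1)-h(\beta)+\eta}{\beta}.
\]
We have $1-c/q\le cT/K_1\le1$. So the right side tends to $0$, uniformly in $\beta$, as $\eta\to0$ and $q\to\infty$. Lemma~\ref{lem:compare}, applied to the functions $\rho(u)$ and $1-u$ with exponent $2$, together with~\eqref{eq:noseats}, proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:swaphard}}\label{app:swap}
For every constant $R$, it is NP-hard to distinguish set systems on a universe $U$ that have a cover by $k'$ sets from those in which every cover needs more than $Rk'$ sets~\cite{BGLR}. We may assume that each element lies in some set. Take $R=\lceil2c/\varepsilon\rceil/\varepsilon$.

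\textbf{The election.}
Let $T=|U|$, $t=T/n$ and $B=1$. Each set is an opposition party with $T-1$ loyal voters. The coalition is a single party with $a=\lceil2c/\varepsilon\rceil k'T\ge cT$ loyal voters. A loyal voter ranks her party first and charges $\Gamma+1$ for every swap. Each element of $U$ is a further voter, who ranks the sets containing it above all other parties. Swaps among these sets are free, and her other swaps cost $\Gamma+1$.

Within cost $\Gamma B$, the only possible effect on the votes is to choose, for each element, a set containing it. An opposition party reaches the threshold exactly when some element chooses it. So the opposition parties in parliament form a cover.

\textbf{The two cases.}
If there is a cover by $k'$ sets, a free bribe gives $o_T\le k'(T-1)+|U|\le2k'T\le\varepsilon a$. The instance is then $(c,1-\varepsilon)$-safe. If every cover needs more than $Rk'$ sets, then every bribe of cost at most $\Gamma B$ has $o_T\ge Rk'T=a/\varepsilon$. Hence $\seats_T\le\varepsilon$. \qed

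\end{document}
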